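# Tight Optimality Gaps for Pre-Determined Report Formats in Uniform Social Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In corroboration pull, a swarm director selects reporters and report formats so as to obtain credible evidence cheaply. Liu, Terlecky, Bar-Noy, Govindan and Neely simplify this problem by letting each reporter fix its format before the credibility target is known. On random topologies their heuristic stayed within about 35% of the optimum, and they left the analysis of this bound open. We determine the worst-case loss of their heuristic, and of the best rule of its kind, for dense uniform swarms in the plane with power-law credibility. Let all decay exponents be at most $\delta$, and let $\rho$ be the ratio of the largest format cost to the smallest. For $\delta<2$ and $q=\delta/(2-\delta)$, the heuristic's worst-case cost ratio is exactly $\rho^q$. The best achievable ratio is exactly $R^q$ in terms of the number $R$ of formats, and $(1+o(1))(1-\delta/2)^{q+1}(\ln\rho)^q$ in terms of $\rho$. For $\delta\ge2$ the best achievable ratio is exactly $\rho$, so that no rule has a better worst case than always using the most expensive format.

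## I. Introduction

In a *social swarm*, people carrying smartphones send reports to a *director*. To corroborate an event, the director decides who should report and in which *format*, such as text, audio or video. Liu et al. [1] model credibility as a power law in the reporter's distance from the event. They pose two problems: MinCost, which reaches a credibility target at least cost, and MaxCred, which maximizes credibility within a budget.

Their heuristic, which we call CC, has two steps. Each reporter first adopts the format with the best credibility per unit cost at its own distance. The director then chooses whom to ask. The first step needs no coordination, and the second is an ordinary knapsack problem. On random topologies, the cost of CC exceeded the optimum by at most about 35% for every swarm size tested, and [1] asks for an analysis of this bound.

In this paper, we ask how much is lost by *any* rule that fixes formats before the target is known. Our setting is the dense uniform swarm in the plane. We make three contributions. **1)** We prove a lower bound for every rule, including randomized rules and rules tuned to the credibility parameters. We give rules that meet it, exactly in the number of formats and, for exponents bounded below 2, with the correct leading constant in the cost spread. **2)** We find the exact worst case of CC. Moving the boundaries of its annular regions cannot remove a polynomial loss, and with the parameters used in [1] its gap already exceeds 46%. **3)** For exponents bounded below 2, we determine up to constants how much a short broadcast from the director helps.

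Table I summarizes the results.

**Table I.** Worst-case ratio to the optimum in a dense uniform swarm, over format families with all exponents at most $\delta$. Here $s=\delta/2$, $q=\delta/(2-\delta)$, and asymptotics are for fixed $\delta$ and $\rho\to\infty$. A dash marks a case not studied.

| | MinCost, $\delta<2$ | MaxCred, $\delta<2$ | MinCost, $\delta\ge2$ | MaxCred, $\delta\ge2$ |
|---|---|---|---|---|
| CC | $\rho^q$ | $\rho^s$ | $\infty$ | $\rho$ |
| Best rule with one ring per format | $\rho^{s+o(1)}$ | – | $\rho$ | – |
| Best rule, given $R$ | $R^q$ | $R^s$ | $\infty$ | $R$ |
| Best rule, given $\rho$ | $\sim(1-s)^{q+1}(\ln\rho)^q$ | $\sim(1-s)(\ln\rho)^s$ | $\rho$ | $\Theta\big(\frac{\ln\rho}{\ln\ln\rho}\big)$ |
| Best scheme with $k$ messages | $\Theta\big((1+\frac{\ln\rho}{k})^q\big)$ | $\Theta\big((1+\frac{\ln\rho}{k})^s\big)$ | – | – |

## II. Terminology, Model, and Problem Formulation

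We use the additive, noise-free model of [1], with its minimum distance $h_0$ set to 1. There are $R\ge2$ formats with costs $1=e_1<\dots<e_R=\rho$, and we put $e_0=0$. A reporter is described by its *squared* distance $t$ from the event. Its credibility in format $j$ is
$$c_j(t)=\gamma_j\max(1,t)^{-\delta_j/2},\qquad 0<\gamma_1\le\dots\le\gamma_R,\quad \delta_1>\dots>\delta_R>0 .$$
We call these parameters a *$\delta$-family* if $\delta_1\le\delta$. Note that $c_1(t)\le\dots\le c_R(t)$. The *efficiency* of format $j$ is $r_j=c_j/e_j$. We write $r^*=\max_j r_j$, so that $r_R\ge r^*/\rho$.

Whenever $\delta<2$, we use the notation
$$s=\frac\delta2,\qquad p=\frac1s,\qquad q=\frac{s}{1-s}=\frac1{p-1},\qquad L(K)=1+(1-s)^p\ln K .$$
Every $\delta$-family then satisfies
$$c_j(\kappa t)\ge\kappa^{-s}c_j(t)\qquad(\kappa\ge1). \tag{1}$$

Reporters form a homogeneous Poisson process in the plane, so their values of $t$ form a Poisson process of some rate $n$ on $(0,\infty)$. We use the whole plane so that our lower bounds do not come from running out of reporters at the edge of a field.

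A *rule* $\pi$ gives a reporter at $t$ the format $j$ with probability $\pi_j(t)$, independently of other reporters. It may depend on the family, but not on the target or budget. The director sees all positions and formats and selects reporters optimally. CC is the rule that maximizes $r_j(t)$. Ties always go to the cheaper format.

A *selection* is a tuple of measurable functions $x_j(t)\ge0$ with $\sum_jx_j\le1$. It has cost $\int\sum_jx_je_j\,dt$ and credibility $\int\sum_jx_jc_j\,dt$. Let $\phi(b)$ be the largest credibility at cost at most $b$. Let $\phi_\pi(b)$ be the same quantity under the constraints $x_j\le\pi_j$. For a *price* $\lambda>0$, define the *surpluses*
$$U(\lambda)=\int_0^\infty\max_j\,(c_j(t)-\lambda e_j)^+dt,\qquad U_\pi(\lambda)=\int_0^\infty\sum_j\pi_j(t)\,(c_j(t)-\lambda e_j)^+dt .$$

**Lemma 1.** *The function $\phi$ is concave and strictly increasing, and for $b,\lambda>0$,*
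$$\phi(b)=\min_{\lambda'>0}\,[U(\lambda')+\lambda' b],\qquad U(\lambda)=\max_{b'\ge0}\,[\phi(b')-\lambda b'].$$
*As $n\to\infty$, the optimum of MaxCred with budget $nb$, divided by $n$, tends to $\phi(b)$ in probability. The same statements hold for $\phi_\pi$ and $U_\pi$ when formats are fixed by $\pi$.*

**Proof.** For every selection, credibility minus $\lambda$ times cost is at most $U(\lambda)$. Equality holds for the selections that maximize the integrand at every $t$. We call these *$\lambda$-greedy*; they have bounded support.

The function $U$ is finite and convex. Its one-sided derivatives at $\lambda$ are minus the smallest and minus the largest cost of a $\lambda$-greedy selection, and mixtures give every cost in between. These costs vanish for large $\lambda$ and tend to infinity as $\lambda\to0$. Hence every $b>0$ is the cost of a $\lambda$-greedy selection for some $\lambda>0$. This proves both identities, concavity and strict monotonicity.

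Fix such a $\lambda$ and a greedy selection $x$ of cost $b$. In the random swarm, a solution of cost at most $nb$ has credibility at most $\sum_i\max_j(c_j(t_i)-\lambda e_j)^++\lambda nb$. By the law of large numbers, this is $n\phi(b)+o(n)$.

Conversely, ask a reporter at $t$ for format $j$ with probability $(1-\varepsilon)x_j(t)$. With probability tending to one, this respects the budget and yields $(1-\varepsilon)n\phi(b)-o(n)$. The proof for a rule is the same, asking a reporter who holds format $j$ with probability $(1-\varepsilon)x_j/\pi_j$. ∎

For $\alpha,\beta\ge1$, a rule is *$(\alpha,\beta)$-competitive* if $\beta\phi_\pi(\alpha b)\ge\phi(b)$ for all $b>0$. Its *MinCost gap* is the infimum of such $\alpha$ when $\beta=1$. Its *MaxCred gap* is the infimum of such $\beta$ when $\alpha=1$. By Lemma 1, the MinCost gap is the dense-swarm limit of the ratio measured in [1], at the worst target.

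Throughout, we write $\theta=\alpha\beta$. By the identities in Lemma 1, a rule is $(\alpha,\beta)$-competitive if and only if
$$\beta\,U_\pi(\lambda/\theta)\ge U(\lambda)\qquad\text{for all }\lambda>0. \tag{2}$$

For $\delta<2$, a rule has *overhead at most $H$* if it is $(\alpha,\beta)$-competitive whenever $\beta\theta^{p-1}\ge H$. Its MinCost and MaxCred gaps are then at most $H^q$ and $H^s$.

Finally, a *$k$-message scheme* is a list of $k$ rules, from which the director announces one after learning the target. It is $(\alpha,\beta)$-competitive if, for each $b$, some rule $\pi$ in the list has $\beta\phi_\pi(\alpha b)\ge\phi(b)$.

## III. The One-Shot Problem

In this section, we prove the lower bound, give rules that meet it, and compare them with CC.

### A. A Lower Bound for Every Rule

We use a family that looks the same at every scale of distance. The optimum then uses all $R$ formats at once, each at its own scale, and shifts all these scales when the target changes. A reporter with a fixed format is well used for only one range of targets.

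For given costs and $\delta<2$, define
$$\Lambda=\sum_{j=1}^R\frac{\big(e_j^{1-s}-e_{j-1}^{1-s}\big)^p}{(e_j-e_{j-1})^{p-1}} .$$

**Theorem 2.** *Fix $\delta<2$ and the costs, and suppose that $k\beta\theta^{p-1}<\Lambda$. Then there is a $\delta$-family with these costs and all $\gamma_j=1$ for which no $k$-message scheme is $(\alpha,\beta)$-competitive. In particular, with $k=1$, no rule is.*

**Proof.** *Step 1: averaging over prices.* For $M>1$, put
$$g_j(t)=\int_1^M\Big(c_j(t)-\frac{\lambda e_j}\theta\Big)^+\lambda^{p-2}d\lambda,\qquad I=\int_1^MU(\lambda)\lambda^{p-2}d\lambda,\qquad J=\int_0^\infty\max_jg_j(t)\,dt .$$
Suppose a scheme is competitive. Given $\lambda$, choose $b$ with $U(\lambda)=\phi(b)-\lambda b$. Some rule $\pi$ in the scheme satisfies
$$\beta U_\pi(\lambda/\theta)\ge\beta\phi_\pi(\alpha b)-\lambda b\ge U(\lambda).$$
Every rule also satisfies $\int_1^MU_\pi(\lambda/\theta)\lambda^{p-2}d\lambda=\int\sum_j\pi_jg_j\,dt\le J$. Summing over the $k$ rules gives $I\le k\beta J$. It therefore suffices to find a family with $I>k\beta J$.

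*Step 2: an ideal family.* Take $c_j(t)=a_jt^{-s}$ for all $t>0$, where $a_j=e_j^{1-s}$. Direct integration gives, for any $a,e>0$,
$$\int_0^\infty(at^{-s}-\lambda e)^+dt=q\,\lambda^{1-p}a^pe^{1-p}. \tag{3}$$
The points $(e_j,a_j)$, $0\le j\le R$, lie on a concave curve, so
$$\max_j\,(a_jt^{-s}-\lambda e_j)^+=\sum_{j=1}^R\big((a_j-a_{j-1})t^{-s}-\lambda(e_j-e_{j-1})\big)^+ .$$
By (3), $U(\lambda)=q\Lambda\lambda^{1-p}$, and hence $I=q\Lambda\ln M$.

We bound $J$ on three ranges of $t$.

- For $t\ge\theta^p$, we have $r_j(t)=(e_jt)^{-s}\le1/\theta$, so $g_j(t)=0$.
- For $t\le M^{-p}$, we have $g_j(t)\le qM^{p-1}\rho^{1-s}t^{-s}$. This range contributes at most $q\rho^{1-s}/(1-s)$.
- In between, extend the integral defining $g_j$ to all $\lambda>0$. This gives a bound that is the same for every format:
$$g_j(t)\le\frac{\theta^{p-1}c_j(t)^pe_j^{1-p}}{p(p-1)}=\frac{sq\,\theta^{p-1}}t .$$

Thus $J\le q\theta^{p-1}\ln(\theta M)+q\rho^{1-s}/(1-s)$. Since $k\beta\theta^{p-1}<\Lambda$, we can fix $M$ so large that $I>k\beta J$.

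*Step 3: a family within the model.* For large $T$, let $\gamma_j=1$ and $\delta_j/2=s_j=s-\ln a_j/\ln T$. Then $s=s_1>\dots>s_R\ge s/2$, so this is a $\delta$-family.

Changing the units of $t$ and of credibility does not affect competitiveness. We may therefore replace $c_j$ by
$$T^sc_j(Tt)=a_j\max(t,1/T)^{-s_j}.$$
As $T\to\infty$, these functions tend to $a_jt^{-s}$, and they are bounded by $a_R\max(t^{-s},t^{-s/2})$. All prices in $I$ and $J$ are at least $1/\theta$, so the integrands vanish outside a fixed bounded interval. By dominated convergence, $I>k\beta J$ for large $T$. ∎

The bound holds even if formats are assigned centrally, with every position known. Take $k=1$. With probability tending to one as $n\to\infty$, the inequality $I>\beta J$ holds with sums over the actual reporters in place of integrals over $t$. On that event, the argument of Step 1 applies to *every* assignment of formats. It yields a solution of some cost $B$ and credibility $C$ such that the assigned formats cannot deliver $C/\beta$ at cost $\alpha B$.

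**Corollary 3.** *The supremum, over $\delta$-families, of the smallest gap of a rule is at least the following.*

1. *For $\delta<2$ and $R$ formats: $R^q$ for MinCost and $R^s$ for MaxCred.*
2. *For $\delta<2$ and cost spread $\rho$: $L(\rho)^q$ for MinCost and $L(\rho)^s$ for MaxCred.*
3. *For $\delta\ge2$: $\rho$ for MinCost, with any fixed costs. For MaxCred, $R$ with $R$ formats, and $\Omega(\ln\rho/\ln\ln\rho)$ with spread $\rho$.*

**Proof.** For $e_j=z^{j-1}$ we have
$$\Lambda=1+(R-1)(z^{1-s}-1)^p(z-1)^{1-p}.$$
This tends to $R$ as $z\to\infty$. With $z=\rho^{1/(R-1)}$, it tends to $L(\rho)$ as $R\to\infty$. Theorem 2 now gives parts 1 and 2.

For part 3 we may use any $s=1-\varepsilon<1$. As $\varepsilon\to0$ we have $\varepsilon^{p-1}\to1$, so the $j$th term of $\Lambda$ is $(1+o(1))\,\varepsilon\ln(e_j/e_{j-1})$ for $j\ge2$. Hence $\Lambda=1+(1+o(1))\,\varepsilon\ln\rho$, and $\Lambda^q\to\rho$.

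For MaxCred, let $s\to1$ in part 1. In part 2, use $L(\rho)^s\ge(1-s)(\ln\rho)^s$ with $1-s=1/\ln\ln\rho$. ∎

Part 3 uses exponents just below 2, but the MinCost bound persists above 2. Take two formats with exponents above 2 and $\gamma_1<\gamma_2$. The total credibility is then finite, so a rule with a finite gap must use format 2 almost everywhere. Small targets then cost at least $\rho\gamma_1/\gamma_2$ times the optimum.

### B. Optimal Rules

Our upper bounds use the fact that, when credibility decays slowly, a shortage of suitable reporters can be made up farther from the event.

**Lemma 4.** *For a $\delta$-family with $\delta<2$ and $\kappa\ge1$,*
$$U(\lambda/\kappa)\ge\kappa^{p-1}U(\lambda),\qquad\phi(\kappa b)\ge\kappa^{1-s}\phi(b). \tag{4}$$
*Suppose $U_\pi\ge U/H$ at all prices. Then $\pi$ has overhead at most $H$ if $\delta<2$, and MaxCred gap at most $H$ for every $\delta$.*

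**Proof.** For the first inequality, substitute $t=\kappa^pu$ and apply (1). For the second, replace a selection $x(t)$ by $x(t/\kappa)$ and apply (1).

If $U_\pi\ge U/H$, then $\beta U_\pi(\lambda/\theta)\ge\beta\theta^{p-1}U(\lambda)/H$, and (2) gives the overhead bound. For any $\delta$, monotonicity gives $HU_\pi(\lambda/H)\ge U(\lambda)$, which is (2) for $(\alpha,\beta)=(1,H)$. ∎

#### 1) An optimal rule for a given number of formats

The *floor rule* is a small change to CC. Let
$$H=\sum_{i=1}^R\Big(1-\frac{e_{i-1}}{e_i}\Big)\le\min(R,\,1+\ln\rho).$$
Each reporter draws $i$ with probability $(1-e_{i-1}/e_i)/H$. It then adopts the most efficient format among $i,\dots,R$.

**Theorem 5.** *The floor rule has overhead at most $H$ when $\delta<2$, and MaxCred gap at most $H$ for every $\delta$.*

**Proof.** Fix $t$ and $j$. If the draw is $i\le j$, the adopted format has cost at least $e_i$ and efficiency at least $r_j$. The expected surplus at $t$ is therefore at least
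$$\frac1H\sum_{i\le j}(e_i-e_{i-1})(r_j-\lambda)^+=\frac1H(c_j-\lambda e_j)^+ .$$
Maximize over $j$, integrate, and apply Lemma 4. ∎

With Corollary 3, this settles the row of Table I for given $R$. For $\delta<2$ it also gives the right order of growth in $\rho$.

#### 2) The leading constant for a given cost spread

To obtain the leading constant, we replace credibility per unit cost by the score $c_j/e_j^{1-s}$. The analysis uses the unimodal function $f(y)=(y^{1-s}-y)^+$, which satisfies
$$\max f=q(1-s)^p,\qquad\int_0^\infty f(y)\frac{dy}y=q,\qquad\int_\eta^\infty f(y)\frac{dy}y\ge q\,(1-p\eta^{1-s}). \tag{5}$$

**Lemma 6.** *Let $\delta<2$ and $\lambda>0$, and let $S$ be a nonempty set of formats with costs in $[a,Ka]$. Let $U_S$ be the surplus using only $S$, and let $j(u)\in S$ maximize $c_j(u)/e_j^{1-s}$. There is $W\ge0$ such that*
$$U_S(\lambda)\le qL(K)\,\lambda W, \tag{6}$$
$$c_{j(u)}(t)\ge\lambda\,e_{j(u)}^{1-s}(W/t)^s\qquad\text{whenever }t\ge u\ge W/a. \tag{7}$$

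**Proof.** Let $T_j=\sup\{t:c_j(t)>\lambda e_j\}$, with $T_j=0$ if the set is empty. Put $W=\max_{j\in S}e_jT_j$. Both claims are trivial if $W=0$, so assume $W>0$.

For $t<T_j$, (1) gives $c_j(t)\le\lambda e_j(T_j/t)^s\le\lambda e_j^{1-s}(W/t)^s$. Thus $(c_j(t)-\lambda e_j)^+\le(\lambda W/t)f(e_jt/W)$ for all $t$. Substituting $v=at/W$ and using unimodality,
$$U_S(\lambda)\le\lambda W\int_0^\infty\max_{v\le y\le Kv}f(y)\,\frac{dv}v=\lambda W\big(q+(\max f)\ln K\big).$$
This is (6).

Let $i$ attain $W$. For $u\ge W/a\ge T_i$, (1) gives $c_i(u)/e_i^{1-s}\ge\lambda(W/u)^s$. The same inequality holds for $j(u)$, by its definition. Applying (1) from $u$ to $t$ gives (7). ∎

The following rule is defined for $\delta<2$ and large $\rho$. Step 2 smooths the boundaries between formats.

> **Algorithm 1: the window rule**
>
> Set $M=\sqrt{\ln\rho}$, $K=\exp\sqrt{\ln M}$ and $m=\lceil\ln\rho/\ln K\rceil$. Partition the formats into sets $S_0,\dots,S_{m-1}$, with the costs of $S_i$ in $[K^i,K^{i+1}]$. A reporter at $t$ does the following.
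>
> 1. Draw $i$ uniformly. If $S_i$ is empty, adopt format 1 and stop.
> 2. Draw $\kappa\in[1,M]$ with $\ln\kappa$ uniform.
> 3. Adopt the format $j\in S_i$ that maximizes $c_j(t/\kappa)/e_j^{1-s}$.

**Theorem 7.** *Fix $\delta<2$. As $\rho\to\infty$, the window rule has overhead at most $(1+o(1))L(\rho)$, uniformly over $\delta$-families.*

**Proof.** Fix $\lambda$ and a nonempty set $S=S_i$. Take $a=K^i$, and take $W$ and $j(u)$ from Lemma 6. We may ignore sets with $W=0$. For $t=\kappa u$ with $u\ge W/a$, (7) gives
$$\Big(c_{j(u)}(t)-\frac{\lambda e_{j(u)}}\theta\Big)^+\ge\frac{\lambda W\theta^{p-1}}t\,f\Big(\frac{e_{j(u)}\kappa u}{\theta^pW}\Big).$$
Put $v=au/(\theta^pW)$, so that $v\ge\theta^{-p}$ and $dt/t=dv/v$ for fixed $\kappa$. As $\kappa$ runs over $[1,M]$ with $u$ fixed, the argument of $f$ covers $[Kv,Mv]$, whichever format $j(u)$ is. So the reporters who draw $i$ contribute to $U_\pi(\lambda/\theta)$ at least
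$$\frac{\lambda W\theta^{p-1}}{m\ln M}\int_{\theta^{-p}}^\infty\int_{Kv}^{Mv}f(y)\frac{dy}y\frac{dv}v\ \ge\ \frac{\lambda W\theta^{p-1}}m\cdot\frac{\ln(M/K)}{\ln M}\int_{M\theta^{-p}}^\infty f(y)\frac{dy}y .$$
The inequality holds because each $y\ge M\theta^{-p}$ is covered by all $v\in[y/M,y/K]$.

Suppose $\beta\theta^{p-1}\ge L(\rho)$. Since $\beta\le\theta$, we have $M\theta^{-p}\le M/L(\rho)\to0$. Also $\ln K/\ln M\to0$. By (5) and (6), the contribution is at least $(1-o(1))\,\theta^{p-1}U_{S_i}(\lambda)/(mL(K))$, where the error term depends only on $\rho$ and $\delta$.

Since $U\le\sum_iU_{S_i}$, summing over $i$ gives
$$\beta U_\pi(\lambda/\theta)\ge(1-o(1))\frac{\beta\theta^{p-1}}{mL(K)}\,U(\lambda).$$
Finally, $\ln K\to\infty$ and $\ln K=o(\ln\rho)$, so $mL(K)=(1+o(1))L(\rho)$. The theorem follows from (2). ∎

This matches part 2 of Corollary 3. By Theorem 2, the window rule is in fact asymptotically optimal along the whole trade-off between $\alpha$ and $\beta$. For $\delta=1$, the best worst-case MinCost gap is $(\frac14+o(1))\ln\rho$.

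#### 3) Fast decay

Two simple rules supply the remaining upper bounds for $\delta\ge2$.

**Theorem 8.** *For every family, always using format $R$ has MinCost gap at most $\rho$. If $m$ is a positive integer with $m^m\ge\rho$, some rule has MaxCred gap at most $m$.*

**Proof.** The first claim follows from (2), since $c_R-\lambda e_R/\rho\ge c_j-\lambda e_j$ for all $j$.

For the second, let $j_i$ be the most expensive format with efficiency at least $r^*m^{-i}$. The rule adopts $j_i$ for $i$ uniform in $\{1,\dots,m\}$. Note that $j_m=R$.

Given $j$, take the least $i$ with $j_i\ge j$. Then $c_{j_i}\ge c_j$ and $r_j\le r^*m^{1-i}\le mr_{j_i}$. Hence
$$(c_{j_i}-\lambda e_{j_i}/m)^+=c_{j_i}\Big(1-\frac\lambda{mr_{j_i}}\Big)^+\ge(c_j-\lambda e_j)^+ .$$
So $mU_\pi(\lambda/m)\ge U(\lambda)$, which is (2) for $(1,m)$. ∎

### C. Rules with Annular Structure

#### 1) The credibility-per-cost rule

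**Theorem 9.** *For any fixed costs and $\delta<2$, the worst-case MinCost and MaxCred gaps of CC over $\delta$-families are $\rho^q$ and $\rho^s$. For $\delta\ge2$ they are $\infty$ and $\rho$.*

**Proof.** At each $t$, CC has surplus at least $(r^*-\lambda)^+$, and no format has more than $\rho(r^*-\lambda)^+$. Lemma 4 with $H=\rho$ gives the upper bounds.

For the lower bounds, use Step 3 of Theorem 2 with $a_j=e_j^{1-\eta}$, where $0<\eta<1$. The rescaled efficiencies tend to $e_j^{-\eta}t^{-s}$. So at each fixed $t$, CC adopts format 1 once $T$ is large. By (3) and dominated convergence,
$$U_{\rm CC}(1/\theta)\to q\theta^{p-1},\qquad\liminf U(1)\ge q\rho^{1-\eta p}.$$
If (2) holds for all these families, then $\beta\theta^{p-1}\ge\rho^{1-\eta p}$. Now let $\eta\to0$. For $\delta\ge2$, also let $s\to1$. ∎

For example, take $\delta=1$ and the costs $(1,\,2.2,\,5.4,\,13.7)$ of [1]. The worst-case MinCost gap of CC is $13.7$. That of the floor rule is below $2.75$, and no choice of rules achieves $1.64$.

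**Evaluation of CC.** The experiments in [1] use these costs with $\gamma_j=1$ and exponents $(2,\,1.5,\,1,\,0.5)$. With $v=t^{1/4}\ge1$, the credibilities are $v^{-4},v^{-3},v^{-2},v^{-1}$, and $dt=4v^3dv$. CC changes format at $v_1=2.2$, $v_2=27/11$ and $v_3=137/54$. Its efficiency is nonincreasing in $v$, so the director takes the nearest reporters first.

The reporters with $v\le v_3$ have credibility and cost
$$1+4\ln v_1+4(v_2-v_1)+2(v_3^2-v_2^2)<6,$$
$$v_1^4+2.2(v_2^4-v_1^4)+5.4(v_3^4-v_2^4)>79.4 .$$
Each further unit of credibility costs at least $13.7v_3>34.7$. Credibility $7.875$ therefore costs CC more than $144.4$.

Now use format 1 for $v\le1$, format 2 on $(1,\frac54]\cup(2,\frac94]$, and format 3 on $(\frac54,2]$. This selection has credibility exactly $7.875$ and cost below $98.6$. The ratio exceeds $1.46$, and both selections lie within distance $7h_0$ of the event. So 35% is not a general bound for uniform topologies, even with these parameters.

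#### 2) Moving the rings

A *ring rule* is a deterministic rule that uses each format on an interval of distances, possibly empty. Maximizing $c_j/w_j$ for fixed weights $w_j>0$ gives a ring rule, because each $\ln c_j$ is affine in $\ln\max(1,t)$. In particular, CC is a ring rule. Better rings improve its exponent, but the loss remains polynomial.

**Theorem 10.** *Let $\delta<2$ and $A=(2/(1-s))^{1/(1-s)}$. For two formats with $\gamma_1=\gamma_2=1$ and $\delta_1=\delta$, every ring rule has MinCost gap at least $\rho^{\delta_2/2}/A$. Conversely, every $\delta$-family has a ring rule with MinCost gap at most $\rho^s(p+L(\rho))^q$.*

**Proof.** Put $\sigma=1-\delta_2/2>1-s$. For $\tau\ge1$, the interval $[0,\tau]$ supplies credibility at least $\tau^{1-s}$ in format 1 and at least $\tau^\sigma$ in format 2. If the rule uses format 2 only on a bounded set, then $\phi_\pi(b)=O(b^{1-s})$ as $b\to\infty$, and the gap is infinite.

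Otherwise the rule uses format 1 below some $t_0\ge0$ and format 2 above it. Put
$$z=\max(1,t_0),\qquad a=z^{\sigma+s-1},\qquad X=\frac{z^{1-s}}{1-s}.$$
Under the rule, format 1 supplies at most $X$ in total, and each format-2 reporter has credibility at most $az^{-s}$. So the target $2X$ costs at least $\rho z/a$.

Without the rule, format 1 meets this target at cost $Az$. Format 2 meets it at cost $\rho(2X)^{1/\sigma}\le A\rho za^{-1/\sigma}$. The gap is thus at least
$$\frac1A\max\Big(\frac\rho a,\;a^{1/\sigma-1}\Big)\ge\frac1A\Big(\frac\rho a\Big)^{1-\sigma}\big(a^{1/\sigma-1}\big)^\sigma=\frac{\rho^{1-\sigma}}A .$$

For the converse, maximize $c_j/e_j^{1-s}$ over all formats, and apply Lemma 6 with $a=1$ and $K=\rho$. Let $\alpha=\rho^sw$, where $w^{p-1}=p+L(\rho)$. For $t\ge W$, (7) shows that the surplus at price $\lambda/\alpha$ is at least $\lambda((W/t)^s-1/w)^+$.

Integrate using (3), and subtract at most $\lambda W/(1-s)=pq\lambda W$ for the range $t<W$. With (6), this gives
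$$U_\pi(\lambda/\alpha)\ge q\lambda W(w^{p-1}-p)\ge U(\lambda).\qquad∎$$

Letting $\delta_2\to\delta$ gives the entry $\rho^{s+o(1)}$ in Table I.

### D. Extensions

In $D$ dimensions, let $t$ be the $D$th power of the distance and put $s=\delta/D$. The proofs of the theorems are unchanged, and the threshold moves to $\delta=D$.

The bounds also apply to pre-determined formats in the time-averaged *renewals* problem of [1], when there is no per-event minimum and each event draws a fresh Poisson swarm. The average intensity of a policy's requests, divided by $n$, is a selection, and independent sampling realizes any selection. The optimal values are therefore given by $\phi$ and $\phi_\pi$ at every density $n$.

## IV. Broadcasting a Price

The decentralized renewals algorithm of [1] escapes the bounds for rules because the director sends the reporters a real-valued weight. We now ask what a message with only $k$ possible values achieves. The idea is that a reporter's own efficiency locates the relevant prices to within a factor of about $\rho$. It is therefore enough to send the logarithm of the price modulo $O(\log\rho)$.

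**Theorem 11.** *Let $\delta<2$, $P=\lceil\log_2\rho+2q+1\rceil$ and $g=\lceil P/k\rceil$. Every $\delta$-family has a $k$-message scheme that is $(\alpha,\beta)$-competitive whenever $\alpha^{1-s}\beta\ge6g^s$.*

**Proof.** We first define one rule for each residue modulo $P$. A reporter finds the unique integer $\ell$ in that residue class with $2^\ell<r^*\le2^{\ell+P}$. It adopts the format that maximizes $c_j-2^\ell e_j$. Write $\phi_\ell$ for the function $\phi_\pi$ of the rule for the residue of $\ell$.

Consider the $2^\ell$-greedy selection that uses exactly the reporters with $r^*>2^\ell$, with ties going to the cheaper format. Let its cost be $B_\ell$ and its credibility be $C_\ell=U(2^\ell)+2^\ell B_\ell$.

Under the rule for $\ell$, the selected reporters with $r^*\le2^{\ell+P}$ hold their greedy formats. The others have $r_R>2\mu$, where $\mu=4^q2^\ell$, and so $c_R\le2(c_R-\mu e_R)$. By (4), their total credibility is at most $2U(\mu)\le U(2^\ell)/2$. Therefore $\phi_\ell(B_\ell)\ge C_\ell/2$.

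Given $b>0$, take the largest $\ell$ with $B_\ell\ge b$. Since $B_{\ell+1}<b$, we have $\phi_{\ell+1}(b)\ge U(2^{\ell+1})/2$. By concavity, $\phi_\ell(b)\ge(b/B_\ell)\,C_\ell/2\ge2^\ell b/2$. Hence
$$\phi(b)\le U(2^{\ell+1})+2^{\ell+1}b\le6\max\big(\phi_\ell(b),\phi_{\ell+1}(b)\big).$$

Now cover the $P$ residues by $k$ groups of size $g$. A message names a group, and each reporter follows a uniformly random rule from it. For a suitable $\ell$ and a group containing it, the resulting rule $\pi$ satisfies
$$\phi_\pi(\alpha b)\ge\frac{\phi_\ell(g\alpha b)}g\ge\frac{\phi(g\alpha b)}{6g}\ge\frac{\alpha^{1-s}}{6g^s}\,\phi(b),$$
where the last step uses (4). ∎

Theorem 2 with $\Lambda\to L(\rho)$ gives the lower bounds $\max(1,L(\rho)/k)^q$ and $\max(1,L(\rho)/k)^s$. This proves the last row of Table I. In particular, for fixed $\delta<2$, a broadcast of $\log_2\log\rho\pm O(1)$ bits is necessary and sufficient to keep the worst-case gap bounded.

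## V. Related Work

The closest work is [1], which supplies the model, the heuristic and the question. The abstract of its journal version [2], the only part of it we consulted, also reports an empirical gap. We know of no earlier worst-case analysis of CC, or lower bound for pre-determined formats.

The price duality of Lemma 1 is standard for the multiple-choice knapsack problem [3]. Averaging against a scale-invariant distribution, as in Theorem 2, is a familiar device in competitive analysis. The weights of the floor rule are the ones that arise in Ball and Queyranne's analysis of online booking [4].

Other work studies decisions made before a budget or price is known. Disser et al. [5] obtain a factor of 2 for packing a knapsack of unknown capacity, where items have no choice of format. Hübner and Hug [6] study bidders who may submit only a few packages. They bound the welfare loss by a Wasserstein distance between price distributions, whereas our bounds are multiplicative and assume no forecast.

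In wireless networks, oblivious power assignments depend only on the length of a link [7], and fractional power control is useful in Poisson networks [8]. Our score $c_j/e_j^{1-s}$ is similar in spirit, although those results concern interference rather than a shared budget.

## VI. Conclusions and Future Work

We have determined the worst-case price of fixing formats before the target is known, in dense uniform swarms. For exponents bounded below 2, the polynomial loss of CC can be reduced to a polylogarithmic one and no further. Once exponents may reach 2, the trivial rule has the best worst case for MinCost.

Two questions remain. First, for fixed $\rho$ and $\delta<2$, the best worst-case MinCost gap lies between $L(\rho)^q$ and $(1+\ln\rho)^q$, and we have shown the lower value to be correct only asymptotically. Second, the families of Theorem 2 have nearly equal exponents and use a wide range of distances. It would be useful to know the best rule for one given family on a field of given size.

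## References

[1] B. Liu, P. Terlecky, A. Bar-Noy, R. Govindan and M. J. Neely, "Optimizing information credibility in social swarming applications," arXiv:1009.6006, 2010.

[2] B. Liu, P. Terlecky, A. Bar-Noy, R. Govindan, M. J. Neely and D. Rawitz, "Optimizing information credibility in social swarming applications," *IEEE Transactions on Parallel and Distributed Systems*, 2012.

[3] H. Kellerer, U. Pferschy and D. Pisinger, *Knapsack Problems*, Springer, 2004.

[4] M. O. Ball and M. Queyranne, "Toward robust revenue management: Competitive analysis of online booking," *Operations Research*, 2009.

[5] Y. Disser, M. Klimm, N. Megow and S. Stiller, "Packing a knapsack of unknown capacity," arXiv:1307.2806, 2013.

[6] T. Hübner and G. Hug, "Package bids in combinatorial electricity auctions: Selection, welfare losses, and alternatives," arXiv:2502.09420, 2025.

[7] M. M. Halldórsson, "Wireless scheduling with power control," arXiv:1010.3427, 2010.

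[8] N. Jindal, S. Weber and J. G. Andrews, "Fractional power control for decentralized wireless networks," arXiv:0707.0476, 2007.
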